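\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{{\mathbb R}}
\newcommand{\ex}{{\mathbb E}}

\title{A converse of the diagonal dominance criterion, up to a factor $\sqrt2$,
for iterative splitting methods}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Novati, Tagliaferro and Zennaro (2024) associated an iterative method with every ordered
partition, or splitting, of the nonzero entries of the Jacobi iteration matrix $B_J$, and
showed that all these methods converge under strict diagonal dominance.
Their argument only needs $\rho(|B_J|)<1$. We study how far this hypothesis can be weakened.
We prove that for every real matrix, whatever its size, sparsity and signs, the convergence
of all the splittings forces $\rho(|B_J|)<\sqrt2$. The convergence of the splittings with at
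most $13$ parts already forces $\rho(|B_J|)<2\sqrt2$.
In the opposite direction, we exhibit large symmetric positive definite systems for which all
the splittings converge although $\rho(|B_J|)$ is arbitrarily close to $9/8$.
Thus the Chazan--Miranker characterization of convergent chaotic relaxations fails for this
class of methods, but it holds up to a constant factor whose best value lies in $[9/8,\sqrt2]$.
For real Hessenberg matrices it holds exactly.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{}

%
%

\section{Introduction}

\label{introduction}

Consider a linear system
$$
Ax=b,
$$
where $A\in\re^{n\times n}$ has a nonsingular diagonal part $D$. We write it as $x=B_Jx+c$, with
$$
B_J=[b_{ij}]:=I-D^{-1}A=L+U, \qquad c:=D^{-1}b,
$$
where $L$ is strictly lower and $U$ is strictly upper triangular. Throughout the paper the
{\em Jacobi iteration matrix} $B_J$ is real and different from $O$. We denote by $\rho(\cdot)$
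the spectral radius and by $|\cdot|$ the entrywise absolute value.

The standard sufficient condition for the convergence of the Jacobi and Gauss--Seidel methods is
\begin{equation}
\rho(|B_J|)<1,
\label{H}
\end{equation}
which says that $A$ is a nonsingular {\em H-matrix}. More generally, $\rho(|B_J|)<K$ holds
exactly when there are positive weights $w_j$ such that
$$
\sum_{j\ne i}|a_{ij}|w_j<K|a_{ii}|w_i, \qquad i=1,\ldots,n.
$$
So $\rho(|B_J|)$ measures how far $A$ is from being diagonally dominant after the best scaling.

Recently, Novati, Tagliaferro and Zennaro~\cite{NTZ} placed the Jacobi method, the forward,
backward and symmetric Gauss--Seidel methods and the methods of Ahmadi et al.~\cite{AMKS}
in the following common framework.

\begin{definition}
A {\em splitting of order $d$} of $B_J$ is an ordered $d$-tuple
${\cal B}_{(d)}=\{B_1,\ldots,B_d\}$ of nonzero matrices with pairwise disjoint supports and
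with sum $B_J$. Its iterative method acts on $d$ vectors of $\re^n$ by
\begin{equation}
x_r^{(k+1)}=\sum_{p<r}B_px_p^{(k+1)}+\sum_{p\ge r}B_px_p^{(k)}+c, \qquad r=1,\ldots,d.
\label{method}
\end{equation}
The {\em eigenvalues} and the spectral radius $\rho({\cal B}_{(d)})$ of the splitting are
those of the $dn\times dn$ iteration matrix of (\ref{method}). The splitting {\em converges}
if $\rho({\cal B}_{(d)})<1$.
\label{def_splitting}
\end{definition}

\vskip 0.2cm

It is proved in \cite[Section~4]{NTZ} that all the splittings converge when $A$ is strictly
diagonally dominant by rows or by columns. In fact, the comparison results of
\cite[Sections~3.3 and 3.4]{NTZ} give
\begin{equation}
\rho(|B_J|)\le1 \quad\Longrightarrow\quad \rho({\cal B}_{(d)})\le\rho(|B_J|)
\ \ \mbox{for every splitting},
\label{sufficient}
\end{equation}
the case $\rho(|B_J|)=0$ being trivial. Hence (\ref{H}) is sufficient.

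Condition (\ref{H}) ignores the signs of the entries. One may therefore hope that some other
criterion, which exploits cancellation, guarantees the convergence of the whole class on a
much larger set of matrices. For the classical methods this is so: there are positive definite
systems with $\rho(|B_J|)$ of order $\sqrt n$ on which Jacobi and all the Gauss--Seidel methods
converge, in every ordering of the unknowns (see Example~\ref{ex_hadamard}). The room left for
such a criterion is measured by the following constant.

\begin{definition}
We denote by $\kappa$ the supremum of $\rho(|B_J|)$ over the real Jacobi iteration matrices, of
all sizes, whose splittings all converge. We denote by $\kappa_d$ the same supremum when
convergence is required only of the splittings of order at most $d$.
\label{def_kappa}
\end{definition}

\vskip 0.2cm

From (\ref{sufficient}) we only know that $1\le\kappa\le\infty$, and clearly $\kappa_1=\infty$.
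We shall prove that
\begin{equation}
\frac98\le\kappa\le\sqrt2
\qquad\mbox{and}\qquad
\kappa_{3q+1}\le\sqrt{\frac{2q}{q-3}} \ \ \mbox{for all integers } q\ge4.
\label{main}
\end{equation}
The upper bounds concern each individual matrix. No additional hypothesis, such as symmetry,
positive definiteness or a special sign pattern, can extend the convergence theorem of
\cite{NTZ} to a single real matrix with $\rho(|B_J|)\ge\sqrt2$.

The closest earlier result is the theorem of Chazan and Miranker~\cite{CM}: all the
{\em chaotic relaxations} with bounded delays converge if and only if (\ref{H}) holds. See
Strikwerda~\cite{St} and Su et al.~\cite{SBKK} for refinements, and Frommer and Szyld~\cite{FS}
for a survey. The methods (\ref{method}) are chaotic relaxations, but of a very rigid kind.
In a chaotic relaxation the delay may be chosen anew each time an entry is used, whereas in
(\ref{method}) all the delays of an entry are fixed by the part $B_p$ that contains it. The
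lower bound in (\ref{main}) shows that the necessity statement of \cite{CM} is false for this
smaller class.

A second type of converse characterizes (\ref{H}) by the convergence of one method on all the
matrices whose entries have the same moduli as those of $A$ (see Varga~\cite{V76}). There the
signs are free, while here the matrix is fixed and only the method varies. We are not aware of
an earlier finite upper bound for $\kappa$, nor of a lower bound greater than $1$.

The main obstacle to an upper bound is that a splitting must use every entry of $B_J$, including
those whose signs work against divergence. We overcome it as follows. Along an eigenvector with
a negative eigenvalue, each component changes sign during an iteration, and an entry that reads
a component at the moment when it crosses zero has no effect. In this way a splitting can
imitate the removal of entries.

In Section~\ref{sect_det} we make this idea precise and deduce a family of determinant
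inequalities.

In Section~\ref{sect_necessary} we average these inequalities over random signs and obtain the
upper bounds in (\ref{main}), together with an exact criterion for Hessenberg matrices.

In Section~\ref{sect_sign} we prove the convergence theorem on which the lower bound in
(\ref{main}) rests.

Section~\ref{sect_examples} contains the examples, and Section~\ref{conclusions} lists what
remains open.

%
%

\section{A general family of determinant inequalities}

\label{sect_det}

\subsection{The eigenvalue equation}

Given any ordered tuple $B_1,\ldots,B_d$ of $n\times n$ matrices, not necessarily with disjoint
supports, and a number $z$, we set
\begin{equation}
s:=1-z, \qquad \Pi:=(I+sB_d)\cdots(I+sB_1), \qquad \Delta(z):=\det(I-z\Pi).
\label{Delta}
\end{equation}
Inserting or deleting parts equal to $O$ does not change $\Pi$. By {\em applying} the part $B_p$
to a vector $v$ we mean replacing $v$ with $(I+sB_p)v$.

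The recurrence behind the next lemma appears in \cite[Section~3.1]{NTZ}, and statement (iii) in
\cite[Section~2.3]{NTZ}. We include the short proof.

\begin{lemma}
Let ${\cal B}_{(d)}$ be a splitting of $B_J$.
\begin{itemize}
\item[{\rm (i)}]
For complex $z\ne0,1$, the number $1/z$ is an eigenvalue of ${\cal B}_{(d)}$ if and only if
$\Delta(z)=0$.
\item[{\rm (ii)}]
If $z<0$ and $\Delta(z)\le0$, then ${\cal B}_{(d)}$ has a real eigenvalue $\lambda\le1/z$.
\item[{\rm (iii)}]
If $1$ is an eigenvalue of ${\cal B}_{(d)}$, then it is an eigenvalue of $B_J$.
\end{itemize}
\label{lem_eigen}
\end{lemma}
\begin{proof}
By (\ref{method}), an eigenvector for $1/z$ is a nonzero solution of
\begin{equation}
\alpha_r=\sum_{p<r}B_p\alpha_p+z\sum_{p\ge r}B_p\alpha_p, \qquad r=1,\ldots,d.
\label{eigen}
\end{equation}
If we define $\alpha_{d+1}$ by the same formula, we obtain
\begin{equation}
\alpha_{r+1}=(I+sB_r)\alpha_r, \quad r=1,\ldots,d, \qquad \alpha_1=z\alpha_{d+1}.
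\label{recurrence}
\end{equation}
Hence $\alpha_1\ne0$ and $\alpha_1=z\Pi\alpha_1$. Conversely, (\ref{recurrence}) implies
$s\sum_pB_p\alpha_p=\alpha_{d+1}-\alpha_1=s\alpha_{d+1}$. For $s\ne0$ this gives (\ref{eigen})
with $r=1$, and the other equations follow from the recurrence. This proves (i).

Since $\Delta(0)=1$, under the hypothesis of (ii) the polynomial $\Delta$ has a zero in $[z,0)$,
and (i) applies. Finally, for $z=1$ all the $\alpha_r$ coincide, and (\ref{eigen}) becomes
$\alpha_1=B_J\alpha_1$.
\end{proof}

\subsection{Removal of entries}

We need a block version of the decomposition $B_J=L+U$.

\begin{definition}
A {\em $q$-colouring} is any map $\chi:\{1,\ldots,n\}\to\{1,\ldots,q\}$. A position $(i,j)$ is
{\em lower} if $\chi(i)>\chi(j)$, {\em upper} if $\chi(i)<\chi(j)$, and {\em inner} if
$\chi(i)=\chi(j)$. We denote by $P_a$ the diagonal projection onto the coordinates of colour $a$.
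\label{def_colouring}
\end{definition}

\vskip 0.2cm

The hypothesis of the following lemma does not involve the matrix $K$, which plays the role of
the removed entries.

\begin{lemma}[Removal]
Fix a $q$-colouring and let $B_J=F+T+K$, where the three matrices have disjoint supports, $F$ is
supported on lower positions and $K$ on upper positions. If $z<0$ and
$$
\det(I-F-zT)=0,
$$
then some splitting of $B_J$ of order at most $3q-2$ has a real eigenvalue $\lambda\le1/z$.
\label{lem_removal}
\end{lemma}
\begin{proof}
We first construct a tuple with $\Delta(z)=0$ in which some entries are shared between two
parts, and then turn it into a splitting.

{\em Step 1: the tuple.} Take a real vector $x\ne0$ with $x=Fx+zTx$, and put
$$
y:=zx+szTx, \qquad\mbox{so that}\qquad x=y+sFx.
$$
Since $z<0$, the number $0$ lies between $zx_j$ and $x_j$. It therefore lies between $zx_j$ and
$y_j$, or between $y_j$ and $x_j$. Accordingly, we can declare each index $j$ to be either
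{\em early} or {\em late} and choose $\theta_j\in[0,1]$ in such a way that
\begin{align}
\theta_jzx_j+(1-\theta_j)y_j&=0 \quad\mbox{if $j$ is early}, \label{early}\\
y_j+\theta_js(Fx)_j&=0 \quad\mbox{if $j$ is late}. \label{late}
\end{align}
Let $\Theta:={\rm diag}(\theta_j)$ and write $K=K'+K''$, where $K'$ contains the early columns
of $K$ and $K''$ the late ones. We define
$$
\begin{array}{ll}
G_0:=T+K'\Theta, & \\
G_a:=P_aK'(I-\Theta), & a=1,\ldots,q-1,\\
F_a':=\Theta P_aF, \quad F_a'':=(I-\Theta)P_aF+K''P_a, \quad & a=2,\ldots,q.
\end{array}
$$
As $P_qK=KP_1=P_1F=O$, these $3q-2$ matrices add up to $B_J$. We arrange them in the order
\begin{equation}
G_0,\ \ G_{q-1},G_{q-2},\ldots,G_1,\ \ F_2',F_2'',F_3',F_3'',\ldots,F_q',F_q''.
\label{tuple}
\end{equation}

{\em Step 2: the tuple maps $zx$ to $x$.} Applying $G_0$ to $zx$ gives $y+szK'\Theta x$, which
agrees with $y$ on colour $q$. Suppose that the current vector agrees with $y$ on the colours
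greater than $a$ when $G_a$ is applied. This part reads only those colours and modifies only
colour $a$, whose coordinates become
$$
P_ay+sP_aK'\big(z\Theta x+(I-\Theta)y\big)=P_ay
$$
by (\ref{early}). Hence the vector equals $y$ after $G_1$.

Now $P_1y=P_1x$. Suppose that, before $F_a'$, the vector agrees with $x$ on the colours smaller
than $a$ and with $y$ on the others. After $F_a'$, a coordinate $j$ of colour $a$ equals
$y_j+\theta_js(Fx)_j$, which vanishes for late $j$ by (\ref{late}). So the term $K''P_a$ of
$F_a''$ contributes nothing, and its other term brings the coordinates of colour $a$ to
$y_j+s(Fx)_j=x_j$. By induction the final vector is $x$. Thus $z\Pi x=x$ and $\Delta(z)=0$.

{\em Step 3: rounding.} In (\ref{tuple}) each entry of $F$ is shared between $F_a'$ and $F_a''$,
and each entry of $K'$ between $G_0$ and $G_a$, where $a$ is the colour of its row. No other
entry is shared. Let us regard the fraction $\tau\in[0,1]$ assigned to the earlier of the two
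parts as an independent variable for each shared entry. We claim that $\Delta(z)$ is affine in
each of these variables.

Fix a shared entry $(i,j)$, let $a=\chi(i)$ and $E:=b_{ij}e_ie_j^T$, and fix all the other
variables. The two parts concerned have the form $X+\tau E$ (the earlier one) and $Y-\tau E$
(the later one), and $E^2=O$.

If the entry belongs to $F$, the two parts are consecutive. The nonzero rows of $X$ have colour
$a>\chi(j)$, so $EX=O$ and
$$
(I+sY-\tau sE)(I+sX+\tau sE)=(I+sY)(I+sX)+\tau s^2YE.
$$
If the entry belongs to $K'$, the two factors are separated by
$Q:=(I+sG_{a+1})\cdots(I+sG_{q-1})$. The nonzero columns of $Y,G_{a+1},\ldots,G_{q-1}$ have
colours greater than $a$, so $YE=O$ and $QE=E$. Therefore
$$
(I+sY-\tau sE)\,Q\,(I+sX+\tau sE)=(I+sY)Q(I+sX)+\tau sE\big[I-Q(I+sX)\big].
$$
In both cases $\Pi=\Pi_0+\tau\Pi_1$ with $\Pi_1$ of rank at most one, and the claim follows.

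A function on a cube that is affine in each variable attains its minimum at a vertex. By Step 2
there is a vertex at which $\Delta(z)\le0$. At that vertex no entry is shared, so the nonzero
parts form a splitting of $B_J$, and Lemma~\ref{lem_eigen}(ii) applies.
\end{proof}

\vskip 0.2cm

The vertex argument just used is familiar from the theory of interval matrices (see, e.g.,
Rohn~\cite{Ro}). A second use of it gives the inequalities that we need.

\begin{proposition}
Let $\mu>0$ and assume that no splitting of $B_J$ of order at most $3q-2$ has a real eigenvalue
$\lambda\le-\mu$. Fix a $q$-colouring and $z\in[-1/\mu,0]$. Then
$$
\det(I-M)>0
$$
for every matrix $M=[\tau_{ij}b_{ij}]$ such that
\begin{equation}
\tau_{ij}\in[z,1] \ \mbox{in lower},\qquad
\tau_{ij}\in[z,0] \ \mbox{in upper},\qquad
\tau_{ij}=z \ \mbox{in inner positions}.
\label{ranges}
\end{equation}
\label{prop_det}
\end{proposition}
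\begin{proof}
The determinant is affine in each $\tau_{ij}$, so we may assume that each of them is an endpoint
of its range. Then $M=F+zT$ for a decomposition $B_J=F+T+K$ as in Lemma~\ref{lem_removal}.
By that lemma, $\zeta\mapsto\det(I-F-\zeta T)$ has no zero in $[-1/\mu,0)$. Its value at
$\zeta=0$ is $1$, because $F$ is nilpotent. Hence it is positive at $\zeta=z$.
\end{proof}

%
%

\section{A necessary condition for the convergence of all the splittings}

\label{sect_necessary}

By a {\em cycle} $C$ of length $k\ge2$ we mean a set of positions
$(i_1,i_2),\ldots,(i_k,i_1)$ with $i_1,\ldots,i_k$ distinct. We write $M(C)$ for the product of
the entries of $M$ in these positions. If $M$ has zero diagonal, the Leibniz formula reads
\begin{equation}
\det(I-M)=\sum_{\cal F}\ \prod_{C\in{\cal F}}\big(-M(C)\big),
\label{leibniz}
\end{equation}
where ${\cal F}$ runs over the families of cycles with pairwise disjoint index sets, the empty
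family included. We shall also use the following consequence of the Perron--Frobenius theorem:
\begin{equation}
X\ge O \ \mbox{ and } \ \det(I-tX)>0 \ \mbox{ for all } t\in[0,1]
\quad\Longrightarrow\quad \rho(X)<1.
\label{perron}
\end{equation}

Averaging (\ref{leibniz}) over random signs is an idea of Godsil and Gutman~\cite{GG}. They
attach the signs to the edges of a graph, whereas we attach them to the indices.

\begin{lemma}
Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs, let $X=[x_{ij}]$ and
$Y=[y_{ij}]$ be fixed matrices, and let $M=[\epsilon_i\epsilon_jx_{ij}+y_{ij}]$. Then
$\ex\,M(C)=X(C)+Y(C)$ for every cycle $C$.
\label{lem_signs}
\end{lemma}
\begin{proof}
Expand the product $M(C)$. A term that contains both $x$-factors and $y$-factors has an index
where a factor of each kind meets. The sign of that index occurs exactly once, so the term has
mean zero. The two remaining terms are $X(C)$ and $Y(C)$.
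\end{proof}

\subsection{The case of splittings of arbitrary order}

We can now prove the main result, in a quantitative form.

\begin{theorem}
Let $B_J$ be any real Jacobi iteration matrix with $r:=\rho(|B_J|)>0$. Then some splitting of
$B_J$ of order at most $3n-2$ has a real eigenvalue
$$
\lambda\le-\min\left\{\frac{r^2}{2},\ \frac{r}{\sqrt2}\right\}.
$$
\label{thm_main}
\end{theorem}
\begin{proof}
Call $\mu$ the minimum in the statement and suppose that no such splitting exists. We put
$$
\beta:=\min\{1,1/\mu\}, \qquad \gamma:=\frac1{2\mu}.
$$
Considering the cases $r\le\sqrt2$ and $r\ge\sqrt2$ separately, one checks that
$\beta\gamma r^2=1$.

We use the colouring $\chi(i)=i$, for which $B_J$ vanishes in the inner positions, and
$z=-1/\mu$. For $t\in[0,1]$ and signs $\epsilon_i$, let $M$ have zero diagonal and entries
$$
m_{ij}:=\left\{
\begin{array}{ll}
t\beta\,\epsilon_i\epsilon_j|b_{ij}| & \mbox{if } i>j,\\[2pt]
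t\gamma\,\big(\epsilon_i\epsilon_j|b_{ij}|-b_{ij}\big) & \mbox{if } i<j.
\end{array}
\right.
$$
Here $\tau_{ij}=\pm t\beta$ for $i>j$ and $\tau_{ij}\in\{0,tz\}$ for $i<j$. So (\ref{ranges})
holds, and Proposition~\ref{prop_det} gives $\det(I-M)>0$ for every choice of the signs.

We apply Lemma~\ref{lem_signs} with $X=t(\beta|L|+\gamma|U|)$ and $Y=-t\gamma U$. Since $Y$ is
strictly triangular, $Y(C)=0$ for every cycle. Moreover, disjoint cycles depend on disjoint sets
of signs. Taking expectations in (\ref{leibniz}) thus yields
$$
\det\big(I-t(\beta|L|+\gamma|U|)\big)=\ex\det(I-M)>0, \qquad t\in[0,1].
$$
By (\ref{perron}), and by the same argument for the colouring $\chi(i)=n+1-i$, we get
$$
\rho(\beta|L|+\gamma|U|)<1 \qquad\mbox{and}\qquad \rho(\gamma|L|+\beta|U|)<1.
$$

We conclude with a special case of Kingman's convexity theorem~\cite{Ki}. There are positive
vectors $u$ and $w$ such that $(\beta|L|+\gamma|U|)u<u$ and $(\gamma|L|+\beta|U|)w<w$
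elementwise. The Cauchy--Schwarz inequality gives
$$
\sqrt{\beta\gamma}\,\sum_j|b_{ij}|\sqrt{u_jw_j}<\sqrt{u_iw_i}, \qquad i=1,\ldots,n.
$$
Hence $\sqrt{\beta\gamma}\,r<1$, which is a contradiction.
\end{proof}

\vskip 0.2cm

\begin{corollary}
If all the splittings of a real Jacobi iteration matrix $B_J$ converge, then
$\rho(|B_J|)<\sqrt2$. In particular, $\kappa\le\sqrt2$.
\label{cor_main}
\end{corollary}

\vskip 0.2cm

\begin{remark}
Theorem~\ref{thm_main} also limits any improvement of the rate in (\ref{sufficient}). For every
real matrix with $0<r=\rho(|B_J|)\le1$, the slowest splitting has spectral radius between
$r^2/2$ and $r$, however much cancellation there is in $B_J$.
\end{remark}

\vskip 0.2cm

The factor $\sqrt2$ arises because random signs remove half of the upper entries. When the signs
can be chosen so as to remove none, nothing is lost.

\begin{proposition}
Assume that, for some numbering of the unknowns, the undirected graph with edges
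$\{\,\{i,j\}: i<j,\ b_{ij}\ne0\,\}$ is a forest. This is the case for every upper or lower
Hessenberg matrix $A$. Then all the splittings of $B_J$ converge if and only if
$\rho(|B_J|)<1$.
\label{prop_forest}
\end{proposition}
\begin{proof}
Sufficiency follows from (\ref{sufficient}). For necessity, proceed from a root of each tree and
choose signs such that $\epsilon_i\epsilon_j|b_{ij}|=-b_{ij}$ for all $i<j$. For $t\in[0,1]$ the
matrix $M=t[\epsilon_i\epsilon_j|b_{ij}|]$ satisfies (\ref{ranges}) with $\chi(i)=i$ and $z=-1$,
and it is similar to $t|B_J|$. Proposition~\ref{prop_det} and (\ref{perron}) give
$\rho(|B_J|)<1$.
\end{proof}

\subsection{The case of splittings of bounded order}

The order of a splitting is the number of sequential stages in one iteration, so splittings of
low order are the natural candidates for parallel computation. We show that an order independent
of $n$ is enough to come arbitrarily close to the constant $\sqrt2$.

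With few colours the inner entries are no longer zero, and we have no control over them. We
deal with them by a monotonicity property known from the work of Shearer~\cite{Sh} and of Scott
and Sokal~\cite{SS}. Given weights $w_C$ on the cycles and a set $V\subseteq\{1,\ldots,n\}$, let
$$
Z_w(V):=\sum_{\cal F}\ \prod_{C\in{\cal F}}(-w_C),
$$
where ${\cal F}$ runs over the families of disjoint cycles with all their indices in $V$.

\begin{lemma}
If $Z_w(V)>0$ for all $V$, and $0\le w_C'\le w_C$ for all $C$, then $Z_{w'}(V)>0$ for all $V$.
\label{lem_monotone}
\end{lemma}
\begin{proof}
It suffices to lower the weights one at a time. Let $V_C$ be the index set of $C$. Lowering $w_C$
by $\eta\ge0$ adds $\eta Z_w(V\setminus V_C)\ge0$ to $Z_w(V)$ if $V_C\subseteq V$, and leaves
$Z_w(V)$ unchanged otherwise.
\end{proof}

\vskip 0.2cm

\begin{theorem}
Let $q\ge4$ be an integer and let $B_J$ be any real Jacobi iteration matrix. If all the
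splittings of $B_J$ of order at most $3q+1$ converge, then
$$
\rho(|B_J|)<\sqrt{\frac{2q}{q-3}}.
$$
In particular, $\kappa_{13}\le2\sqrt2$.
\label{thm_bounded}
\end{theorem}
\begin{proof}
Give each index a uniform colour in $\{1,\ldots,q\}$ and a uniform sign, all independently, and
define $M$ by
$$
m_{ij}:=\left\{
\begin{array}{ll}
\epsilon_i\epsilon_j|b_{ij}| & \mbox{in lower positions},\\[2pt]
\frac12\big(\epsilon_i\epsilon_j|b_{ij}|-b_{ij}\big) & \mbox{in upper positions},\\[2pt]
-b_{ij} & \mbox{in inner positions}.
\end{array}
\right.
$$

We first show that $\det(I-M_V)>0$ for every principal submatrix $M_V$ and every outcome.
Recolour the complement $V^c$ with the new colour $q+1$. For $t\in[0,1]$, the block diagonal
matrix with blocks $tM_V$ and $-t(B_J)_{V^c}$ satisfies (\ref{ranges}) with $z=-t$. Since
$3(q+1)-2=3q+1$, Proposition~\ref{prop_det} applies with $\mu=1$. Hence $\det(I-tM_V)$ does not
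vanish for $t\in[0,1]$, and so it is positive.

Put $w_C:=\ex\,M(C)$. By (\ref{leibniz}) and independence,
\begin{equation}
Z_w(V)=\ex\det(I-M_V)>0 \qquad\mbox{for all } V.
\label{Zpos}
\end{equation}

Next we bound $w_C$ from below for a cycle of length $k$. Fix the colours and apply
Lemma~\ref{lem_signs}. The term $Y(C)$ vanishes if $C$ has a lower position. So it survives only
when all the indices of $C$ have the same colour, which has probability $q^{1-k}$, and then its
modulus is $|B_J(C)|$. The term $X(C)$ vanishes if $C$ has an inner position. Otherwise it equals
$2^{-u}|B_J(C)|$, where $u$ is the number of upper positions of $C$.

The number of colourings of $C$ without inner positions is $(q-1)^k+(-1)^k(q-1)$. Reversing the
order of the colours exchanges $u$ and $k-u$, and $2^{-u}+2^{u-k}\ge2\cdot2^{-k/2}$. Therefore
$$
w_C\ge2^{-k/2}q^{-k}N_k\,|B_J(C)|, \qquad N_k:=(q-1)^k+(-1)^k(q-1)-2^{k/2}q.
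$$

We claim that $N_k\ge g^{k/2}$, where $g:=q(q-3)$. For $k=2$ equality holds. For $k\ge3$, the
identity $(q-1)^2=g+q+1$ gives
$$
(q-1)^k\ge g^{k/2}+(q-1)^{k-2}(q+1),
$$
so it is enough to have $(q-1)^{k-2}(q+1)\ge q-1+2^{k/2}q$. For $k=3$ this is equivalent to
$q\ge1+2\sqrt2$, which is true. When $k$ increases by one, the left-hand side is multiplied by at
least $3$ and the right-hand side by at most $\sqrt2$. The claim is proved.

Consequently $w_C\ge\gamma^k|B_J(C)|$ with $\gamma:=\sqrt{(q-3)/(2q)}$. By (\ref{Zpos}) we may
apply Lemma~\ref{lem_monotone} to $w_C':=(t\gamma)^k|B_J(C)|$, and we find that
$\det(I-t\gamma|B_J|)>0$ for all $t\in[0,1]$. Now (\ref{perron}) gives $\gamma\rho(|B_J|)<1$.
\end{proof}

%
%

\section{The case of sign matrices of small norm}

\label{sect_sign}

The theorem of \cite{CM} and Proposition~\ref{prop_forest} might suggest that $\kappa=1$. To
disprove this we must control all the splittings of a matrix, and their order can be as large as
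$n(n-1)$.

We take a matrix whose nonzero entries have the same modulus and well mixed signs. In most rows
we match the positive entries with negative entries that read similar components. A matched pair
contributes more than a single entry can only if these components have already undergone a large
oscillation. Since each entry is used once per iteration, large oscillations cannot build up.

The first lemma says what we mean by similar components. It is a discretization in the spirit of
the regularity lemmas of graph theory (see, e.g., Frieze and Kannan~\cite{FK}).

\begin{lemma}
For each $\delta\in(0,1)$ there is an integer $N(\delta)$ with the following property. Let
$v_1,\ldots,v_n$ be functions from a finite interval of integers to the closed complex unit disc,
each of total variation at most $5$. Then one can cut the interval into {\em blocks} of
consecutive integers, divide the indices into at most $N(\delta)$ {\em types}, and declare some of
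the types {\em moving} in each block, in such a way that for every block $J$:
\begin{itemize}
\item[{\rm (a)}]
if $j$ and $j'$ have the same type, each value of $v_{j'}$ on $J$ is within $\delta$ of some value
of $v_j$ on $J$;
\item[{\rm (b)}]
if the type of $j$ is not moving in $J$, any two values of $v_j$ on $J$ differ by at most $\delta$;
\item[{\rm (c)}]
at most $\delta n$ indices have a type that is moving in $J$.
\end{itemize}
\label{lem_types}
\end{lemma}
\begin{proof}
Fix a finite set ${\cal N}$ that has a point within $\delta/4$ of each point of the disc. We
approximate $v_j$ by a function $\tilde v_j$ with values in ${\cal N}$. It starts at a nearest
point of ${\cal N}$, keeps its value as long as the error is at most $\delta/2$, and is reset to a
nearest point whenever the error would be larger. Between two consecutive choices $v_j$ moves by
more than $\delta/4$. So $\tilde v_j$ changes at most $20/\delta$ times.

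We form the blocks from left to right, making each of them as long as possible subject to the
condition that at most $\delta n$ of the $\tilde v_j$ are nonconstant on it. Each block except the
last, together with the step to the next block, contains more than $\delta n$ changes. Hence there
are at most $1+20/\delta^2$ blocks.

The type of $j$ is the list of the sets $\tilde v_j(J)\subseteq{\cal N}$, one for each block. The
number of possible lists is bounded in terms of $\delta$ alone. A type is moving in $J$ if its set
for $J$ has more than one element. Property (c) holds by construction, and (a) and (b) follow from
$|v_j-\tilde v_j|\le\delta/2$.
\end{proof}

\vskip 0.2cm

The second lemma bounds the amplification that can occur within one iteration.

\begin{lemma}
Let some of the pairs $(i,j)\in\{1,\ldots,n\}^2$ carry real labels $\ell_{ij}$, and fix an index
$i_0$. Let $W_k$ be the number of sequences $i_1,\ldots,i_k$ for which the labels
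$\ell_{i_0i_1},\ldots,\ell_{i_{k-1}i_k}$ exist and strictly decrease, with $W_0:=1$. Then, for all
$\phi>0$,
$$
\sum_{k\ge0}\left(\frac\phi n\right)^kW_k\le(1+\phi)\,e^{\phi^2}.
$$
\label{lem_walks}
\end{lemma}
\begin{proof}
A sequence counted by $W_{2p}$ is determined by the unordered set of its $p$ distinct pairs
$(i_1,i_2),(i_3,i_4),\ldots,(i_{2p-1},i_{2p})$, because the labels give their order. Hence
$W_{2p}\le n^{2p}/p!$. Moreover $W_{2p+1}\le nW_{2p}$. Summing over $p$ gives the result.
\end{proof}

\vskip 0.2cm

\begin{theorem}
There is an absolute constant $\varepsilon>0$ with the following property. Let $H\ne O$ be an
$n\times n$ matrix with zero diagonal, entries $h_{ij}\in\{0,1,-1\}$ and spectral norm
$\|H\|_2\le\varepsilon n$. If
$$
B_J=\frac\phi nH \qquad\mbox{with}\qquad 0<\phi\le\frac98,
$$
then all the splittings of $B_J$ converge.
\label{thm_sign}
\end{theorem}
\begin{proof}
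We take $\delta:=10^{-4}$ and $\varepsilon:=\delta^2/N(\delta)$, and we suppose that some
splitting $\{B_1,\ldots,B_d\}$ does not converge.

{\em Step 1: a solution of periodic modulus.} If all the parts are multiplied by a common factor,
the spectral radius varies continuously and tends to $0$ with that factor. After decreasing $\phi$
we may thus assume that there is an eigenvalue with $|\lambda|=1$. Since $\|B_J\|_2<1$,
Lemma~\ref{lem_eigen}(iii) shows that $\lambda\ne1$. So $s:=1-1/\lambda$ satisfies
$$
0<|s|=|\lambda-1|\le2.
$$
Put $B_{t+d}:=B_t$. By Lemma~\ref{lem_eigen}(i) there are complex vectors $v(0),\ldots,v(2d)$,
not all zero, such that
\begin{equation}
v(t+1)=v(t)+sB_{t+1}v(t), \qquad v(t+d)=\lambda v(t).
\label{orbit}
\end{equation}
Let $m_i:=\max_t|v_i(t)|$ and normalize so that $\max_im_i=1$. Each entry of $B_J$ is used twice
in the $2d$ steps. Hence each $v_i$ has total variation at most $2|s|\phi<5$, and
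Lemma~\ref{lem_types} applies.

{\em Step 2: good indices.} Call $i$ {\em good} if
$$
\sum_{X}\Big|\sum_{j\in X}h_{ij}\Big|\le\delta n,
$$
where $X$ runs over the types, viewed as sets of indices. The indicator vector ${\bf 1}_X$
satisfies $\|H{\bf 1}_X\|_1\le\sqrt n\,\|H{\bf 1}_X\|_2\le\varepsilon n^2$. So the sum over $i$ of
the left-hand side is at most $\delta^2n^2$, and all but at most $\delta n$ indices are good.

Let $m$ be the maximum of $m_i$ over the good indices. Summing (\ref{orbit}) over $d$ consecutive
steps gives $|s|m_i\le|s|(\phi/n)\sum_jm_j$ for every $i$. Hence $1\le\phi(m+\delta)$, and
\begin{equation}
m>\frac12.
\label{m_large}
\end{equation}
Choose a good index $i_0$ and a time $t_0\in\{0,\ldots,d-1\}$ with $|v_{i_0}(t_0)|=m$. For
$t_0\le t\le2d$ we define the {\em excess oscillation}
$$
y_i(t):=\max\Big\{0,\ \max_{t_0\le u,u'\le t}|v_i(u)-v_i(u')|-m\Big\}.
$$
Each nonzero entry $(i,j)$ has exactly one {\em reading time} $u_{ij}\in[t_0,t_0+d)$ such that it
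belongs to $B_{u_{ij}+1}$. For $t_0\le t_1<t_2\le t_0+d$, (\ref{orbit}) gives
\begin{equation}
v_i(t_2)-v_i(t_1)=\frac{s\phi}n\sum_{j:\ t_1\le u_{ij}<t_2}h_{ij}\,v_j(u_{ij}).
\label{increment}
\end{equation}

{\em Step 3: matching the entries of a good row.} Fix a good index $i$. Within each type, form as
many disjoint pairs $\{j,j'\}$ with $h_{ij}h_{ij'}=-1$ as possible. At most $\delta n$ nonzero
entries of the row are left over. Dissolve the pairs with a member that is not good, and those
whose type is moving in the block of $t_0$. Now at most $4\delta n$ nonzero entries are unpaired.

For a remaining pair let $u^*:=\max\{u_{ij},u_{ij'}\}$. We give both its entries the same label
$\ell=\ell_{ij}=\ell_{ij'}$. It is the last point of the block of $u^*$ if the type of the pair is
moving in that block, and it is $u^*$ otherwise. We claim that
\begin{equation}
|v_j(u_{ij})-v_{j'}(u_{ij'})|\le m+2\delta+\frac{y_j(\ell)+y_{j'}(\ell)}2.
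\label{pair}
\end{equation}
Indeed, let $J$ be the block of $u_{ij'}$. By (a) there is $u\in J$ with
$|v_j(u)-v_{j'}(u_{ij'})|\le\delta$. If the type is moving in $J$, then $J$ is not the block of
$t_0$, and the definition of $\ell$ gives $J\subseteq[t_0,\ell]$. If it is not moving in $J$, then
by (b) we may replace $u$ with $u_{ij'}\in[t_0,\ell]$ at the cost of another $\delta$. In both
cases $v_{j'}(u_{ij'})$ is within $2\delta$ of a value of $v_j$ on $[t_0,\ell]$. As
$u_{ij}\in[t_0,\ell]$, the left-hand side of (\ref{pair}) is at most $m+y_j(\ell)+2\delta$.
Exchanging $j$ and $j'$ and averaging proves (\ref{pair}).

{\em Step 4: a recursive bound.} We estimate (\ref{increment}) for a good $i$. Set aside also the
pairs whose type is moving in the block of $t_2-1$. Together with the unpaired entries they give
at most $5\delta n$ terms, each of modulus at most $1$.

There are at most $n/2$ other pairs. If only one reading time of such a pair lies in $[t_1,t_2)$,
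the pair contributes at most $m$ in modulus, since its members are good. If both do, its
contribution is bounded by (\ref{pair}). In the latter case $\ell<t_2$, because either $\ell=u^*$
or the block of $u^*$ precedes that of $t_2-1$. Altogether,
$$
|v_i(t_2)-v_i(t_1)|\le\frac{|s|\phi}n\left[5\delta n+\frac n2(m+2\delta)
+\frac12\sum_{j:\ \ell_{ij}<t_2}y_j(\ell_{ij})\right].
$$
Since $\phi\le9/8$, this implies
\begin{equation}
|v_i(t_2)-v_i(t_1)|\le\frac{|s|}2\,\big(m+R_i(t_2)\big),
\label{key}
\end{equation}
where
\begin{equation}
R_i(t):=\frac m8+14\delta+\frac9{8n}\sum_{j:\ \ell_{ij}<t}y_j(\ell_{ij}).
\label{R}
\end{equation}
Only good indices $j$ occur in this sum.

{\em Step 5: conclusion.} As $|s|\le2$ and $R_i$ is positive and nondecreasing, (\ref{key}) gives
\begin{equation}
y_i(t)\le R_i(t) \qquad\mbox{for all good $i$ and } t_0\le t\le t_0+d.
\label{yR}
\end{equation}
For $i=i_0$, $t_1=t_0$ and $t_2=t_0+d$, the left-hand side of (\ref{key}) equals $|s|m$. Hence
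$m\le R_{i_0}(t_0+d)$. We now substitute (\ref{yR}) into (\ref{R}) repeatedly. The labels strictly
decrease at each substitution, so the process terminates, and Lemma~\ref{lem_walks} yields
$$
m\le\left(\frac m8+14\delta\right)\sum_{k\ge0}\left(\frac9{8n}\right)^kW_k
\le\frac{17}8\,e^{81/64}\left(\frac m8+14\delta\right)
<7.6\left(\frac m8+14\delta\right).
$$
It follows that $m<2128\,\delta<1/2$, in contradiction with (\ref{m_large}).
\end{proof}

%
%

\section{Examples}

\label{sect_examples}

The first example makes Theorem~\ref{thm_sign} explicit and compares the whole class with its
classical members.

\begin{example}
Let $n\ge4$ be a power of $2$ and let $H$ be the Sylvester--Hadamard matrix of order $n$ with its
diagonal replaced by zeros. Then $H$ is symmetric and $\|H\|_2\le\sqrt n+1$. For $r>0$ we set
$$
B_J:=\frac r{n-1}H, \qquad A:=I-B_J,
$$
so that
$$
\rho(|B_J|)=r \qquad\mbox{and}\qquad \|B_J\|_2\le\frac r{\sqrt n-1}.
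$$
\begin{itemize}
\item
If $r<\sqrt n-1$, then $\rho(B_J)<1$ and $A$ is positive definite. So the Jacobi method
converges, and so do the forward, backward and symmetric Gauss--Seidel methods in every ordering
(see, e.g., Young~\cite{Y}).
\item
If $r\ge\sqrt2$, some splitting does not converge, by Corollary~\ref{cor_main}. For $r=\sqrt2$
this happens although the spectral condition number of $A$ is $1+O(n^{-1/2})$.
\item
If $r<9/8$ is fixed and $n$ is large enough, all the splittings converge, by
Theorem~\ref{thm_sign}. For $1\le r<9/8$ this happens although $A$ is not a nonsingular H-matrix,
so that by \cite{CM} some chaotic relaxation fails to converge.
\end{itemize}
\label{ex_hadamard}
\end{example}

\vskip 0.2cm

The last item and Corollary~\ref{cor_main} complete the proof of (\ref{main}).

\begin{corollary}
The constant of Definition~\ref{def_kappa} satisfies $9/8\le\kappa\le\sqrt2$. The same bounds
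hold if the supremum is restricted to symmetric positive definite matrices $A$.
\end{corollary}

\vskip 0.2cm

The second example concerns the test matrices of \cite{NTZ}.

\begin{example}
The matrices of Class~1 in \cite[Section~8]{NTZ} have random off-diagonal entries of both signs,
and are scaled so that every row of $|B_J|$ has the same sum $\phi$. Thus $\rho(|B_J|)=\phi$.
For $n=100$ and $\phi=0.9$, the reported average of $\rho(B_J)$ is about $0.11$. Since $B_J$ is
proportional to $\phi$, that average becomes about $0.17$ for $\phi=\sqrt2$, so the Jacobi method
is still very fast. Nevertheless, by Theorem~\ref{thm_main}, for $\phi=\sqrt2$ every one of these
matrices has a splitting with a real eigenvalue $\lambda\le-1$.
\end{example}

%
%

\section{Conclusions}

\label{conclusions}

We have shown that the diagonal dominance criterion for the splitting methods of \cite{NTZ}, in
its scaled form $\rho(|B_J|)<1$, is necessary up to the factor $\sqrt2$ for every real matrix.
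Splittings of order independent of the dimension give any larger factor. For Hessenberg matrices
the criterion is exact, whereas in general the factor cannot be taken smaller than $9/8$.

We have not determined $\kappa$ within the interval $[9/8,\sqrt2]$. Nor do we know the least $d$
for which $\kappa_d$ is finite, which lies between $2$ and $13$ by Theorem~\ref{thm_bounded}.

Finally, the constant $\varepsilon$ produced by the proof of Theorem~\ref{thm_sign} is extremely
small, so our examples with $\rho(|B_J|)>1$ have a very large dimension. It would be of interest
to find the smallest $n$ for which all the splittings of a matrix violating (\ref{H}) can
converge.

\end{document}
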